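# The Price of Distribution-Free Histograms in High-Dimensional Change Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A histogram learned from $N$ training points is distribution-free when the law of its bin probabilities does not depend on the data distribution. This property lets QuantTree set detection thresholds without looking at the data. We determine how much power it costs, optimizing over all constructions and all statistics. For a random translation of mean squared length $\delta^2$ of standard Gaussian data in $\mathbb R^d$, and batches of $\nu$ points, the best power at false positive rate $\alpha$ is asymptotically $\Phi(s-z_\alpha)$, where

$$s^2=\frac{\nu\delta^4}{2d}\Big(1+\kappa\,\frac{\nu\log N}{d}\Big),\qquad \kappa=0.8145\ldots$$

This holds for rules that are distribution-free for each value of their random seed, as QuantTree is, when $s$ is bounded, $\log N=o(\min(d,\nu^2))$ and $\nu\log N=o(N)$. A balanced tree attains it. Rules that are distribution-free only on average over the seed, or up to a vanishing total variation error, can at best replace $\log N$ by $2\log N$. In this regime a unit translation requires batches of order $d/\sqrt{\log N}$, although order $\sqrt d$ suffices for other tests that control false positives under every distribution. For random trace-preserving covariance changes of small fixed size, the two orders are $d^2/\log N$ and $d$. Under moment conditions, a similar lower bound holds for smooth families of changes around any density.

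## 1. Introduction

A change detector must control its false positive rate (FPR) without knowing the distribution $\phi_0$ of stationary data. QuantTree (Boracchi et al., 2018) does so with a histogram whose bin probabilities have the same law for every $\phi_0$. Any statistic of the bin counts can then be calibrated once, for all distributions. The method was designed for high-dimensional streams, yet its power in the original experiments decays with the dimension at a fixed change magnitude. This effect is called detectability loss, and it had been analyzed for the log-likelihood statistic (Alippi et al., 2016). We ask whether better cuts, more bins or a better statistic could remove it, or whether distribution-freeness itself has a cost.

The class of candidates is large. It contains the statistically equivalent blocks of Wald (1943), Tukey (1947) and Fraser (1953), which also underlie Beta-trees (Walther & Zhao, 2023). QuantTree has been extended to kernel-based cuts (Stucchi et al., 2023) and to sequential monitoring (Frittoli et al., 2023). Cells obtained from optimal assignment (Ndiaye, 2025) have Dirichlet masses as well (Xu, 2026), although they are not cut one after another. An answer must therefore start from the property and assume nothing about the construction.

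The closest results concern testing under communication constraints (Acharya et al., 2020; Szabó et al., 2023; Canonne & Nimitt, 2026). If each of $\nu$ Gaussian observations is reduced to $b\le d$ bits with shared randomness, the smallest detectable squared shift has order $\min\{\sqrt{d/\nu},\,d/(\nu\sqrt b)\}$ (Szabó et al., 2023). The two terms are attained by quantizing norms and projections, and our construction uses both ideas. Those results take the number of bits as given and determine rates up to constants. They do not concern distribution-freeness.

Our main contribution is the exact asymptotic power of the best distribution-free histogram against Gaussian translations (Section 3). The proof (Section 4) has three parts. First, distribution-freeness forces a communication constraint: whatever the dimension, only about $N$ bins, or $N^2$ under a weaker definition, can carry the probability mass. Second, we find the Gaussian limit experiment for an arbitrary sequence of such partitions. Third, an exactly distribution-free tree reaches the resulting bound. We also prove a lower bound for general smooth changes and show that its order is attained for covariance changes. In both Gaussian models, at fixed change magnitude and up to logarithms, distribution-freeness squares the required batch size.

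## 2. Problem Formulation

The training set $TR$ consists of $N$ independent points with density $\phi_0$ on $\mathbb R^d$. We write $\gamma$ for the standard Gaussian density, $\Phi$ for the univariate normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Logarithms are natural.

**Histograms:** a *rule* is a jointly measurable map that takes $TR$, an independent seed $\omega$ and a point $x$, and returns a label $k\in\mathbb N$. The points with label $k$ form the bin $S_k$. We set $p_k=P_{\phi_0}(S_k)$ and $p=(p_k)_k$. The number and shape of the bins are unrestricted.

**Distribution-freeness:** a rule is *strictly distribution-free* if, for each fixed seed, the law of $p$ is the same for all densities $\phi_0$. QuantTree is such a rule, its seed being the list of coordinates and tails. A rule is *$\eta$-distribution-free* if, with the seed averaged out, the laws of $p$ under any two densities are within $\eta$ in total variation. Strict rules have $\eta=0$. The count probabilities determine the mixed moments of $p$, so $\eta=0$ says exactly that every statistic of the bin counts, at every batch size, has a null law free of $\phi_0$.

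**Batch-wise monitoring:** a batch $W$ has $\nu$ independent points, drawn from $\phi_0$ or from a post-change density $\phi_1$. A *test* is a possibly randomized decision based on their labels. Our upper bounds on power allow it to use the ordered labels, $TR$ and $\omega$. Our constructions only compare a statistic $\mathcal T$ of the counts with a threshold $\tau$.

**Change models:** the change is drawn independently of $(TR,\omega)$, and *power* is averaged over it. We use two specific models, both with $\phi_0=\gamma$.

- *Translation:* $\phi_1=N(\theta,I)$, where $\theta\sim N(0,\sigma^2I)$ and $\sigma^2=\delta^2/d$. The mean symmetric Kullback–Leibler divergence is $\delta^2$.
- *Covariance change:* $\phi_1=N(0,I+A)$, where $A$ is uniform among symmetric traceless matrices with $\|A\|_F=\delta\le1/4$. The divergence has order $\delta^2$.

**Goal:** for fixed $\alpha\in(0,1)$, we seek the largest power at FPR $\alpha$ over all distribution-free rules and all tests. Limits are taken along sequences with $d,\nu,N\to\infty$ and $\nu\le N$.

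As a reference, one can rank a statistic of the raw batch among its values on $\lfloor N/\nu\rfloor$ disjoint training batches. By exchangeability, this controls the FPR for every $\phi_0$. Suppose $N/\nu\to\infty$. Under a translation, $|\sum_{x\in W}x|^2/\nu$ has law $(1+\nu\sigma^2)\chi^2_d$, so this statistic gives power

$$\Phi\big(\nu\delta^2/\sqrt{2d}-z_\alpha\big)+o(1).\tag{1}$$

For covariance changes, the statistic of Cai & Ma (2013) gives power tending to one when $\nu\delta^2/d\to\infty$.

## 3. Balanced Trees and the Power Envelope

Our constructions use Algorithm 1, a balanced scheme of statistically equivalent blocks. It is strictly distribution-free for every choice of the cutting functions (Proposition 3).

**Algorithm 1** Balanced tree

> **Input:** $TR$; arity $B$ and height $H$ with $B^H\le N+1$; real functions $f_0,\dots,f_{H-1}$ on $\mathbb R^d$ whose level sets have Lebesgue measure zero.
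>
> 1. Set $L=\lfloor (N+1)/B^H\rfloor$. Put the first $LB^H-1$ training points at the root.
> 2. For $l=0,\dots,H-1$ and each node at level $l$:
>    - Sort its $LB^{H-l}-1$ points by $f_l$.
>    - Split the node into $B$ children at the values of rank $aLB^{H-l-1}$, for $a=1,\dots,B-1$.
>    - Discard the cutting points and pass the others to the children.
>
> **Output:** the $B^H$ leaves. The label of $x$ is the list of children $a_0(x),\dots,a_{H-1}(x)\in\{1,\dots,B\}$ on its path.

### 3.1. Power against Translations

Define

$$\kappa=\max_{0<\lambda<1}\frac{2\lambda^2}{-\log(1-\lambda)}=0.8145\ldots,\qquad s(R)^2=\frac{\nu\delta^4}{2d}\Big(1+\kappa\frac{\nu R}{d}\Big).\tag{2}$$

**Theorem 1.** *In the translation model, assume that $\log N=o(\nu^2)$ and that $s(\log N)$ is bounded. Consider any test whose FPR at $\phi_0=\gamma$ is at most $\alpha$.*

*(i) If the rule is strictly distribution-free, the power is at most $\Phi(s(\log N)-z_\alpha)+o(1)$.*

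*(ii) If the rule is $\eta$-distribution-free with $\eta\to0$, the power is at most $\Phi(s(2\log N)-z_\alpha)+o(1)$.*

**Theorem 2.** *Assume in addition that $\log N=o(d)$ and $\nu\log N=o(N)$. There are trees from Algorithm 1 and count statistics whose FPR is at most $\alpha$ for every density $\phi_0$, at each finite sample size, and whose power in the translation model is $\Phi(s(\log N)-z_\alpha)+o(1)$.*

The first term of $s^2$ is the squared signal-to-noise ratio of the log-likelihood statistic $\sum_{x\in W}|x|^2$. Under the assumptions of Theorem 1, if $\nu=o(d/\log N)$, no distribution-free histogram asymptotically improves on the statistic for which detectability loss was identified.

Now take $\delta=1$, with $\log N=o(d)$ and $d\sqrt{\log N}=o(N)$. The best strict rule reaches a given power $\beta\in(\alpha,1)$ at

$$\nu\sim\big(z_\alpha+\Phi^{-1}(\beta)\big)\,d\,\sqrt{\frac{2}{\kappa\log N}},$$

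whereas (1) needs only $\nu\sim(z_\alpha+\Phi^{-1}(\beta))\sqrt{2d}$. At batch sizes of order $\sqrt d$, a distribution-free histogram has no asymptotic power beyond $\alpha$ when $N$ is subexponential in $d$.

### 3.2. Power against Other Changes

Let $\phi_0$ be any density, and let $\phi_\xi$, $\xi\in\mathbb R^D$, be densities with the same support, defined and differentiable in $\xi$ near the sphere $|\xi|=\delta$. Here $D\ge2$. Assume that $P_{\phi_\xi}(S)$ is continuously differentiable for each Borel set $S$, with the derivative taken under the integral. Assume also that there are fixed constants $C_0,j>0$ such that, for $|\xi|=\delta$, all unit vectors $e$ and all $q\ge2$,

$$\|\partial_e\log\phi_\xi\|_{L^q(\phi_\xi)}\le C_0\,q^{j/2},\qquad \int\phi_\xi^3/\phi_0^2\le C_0.\tag{3}$$

Let $\phi_1=\phi_\xi$ with $\xi$ uniform on the sphere, and put $\bar\phi=E\phi_\xi$.

**Theorem 3.** *Under these assumptions, suppose that $\nu\chi^2(\bar\phi\|\phi_0)\to0$ and $\nu\delta^2(\log N)^{j/2}/D\to0$. For every $\eta$-distribution-free rule with $\eta\to0$, every test with FPR at most $\alpha$ at $\phi_0$ has power at most $\alpha+o(1)$.*

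**Theorem 4.** *Consider the covariance model.*

*(i) If $\nu\delta^2\log N/d^2\to0$, the conclusion of Theorem 3 holds.*

*(ii) If $\nu\delta^2\log N/d^2\to\infty$, $\log N\le d$ and $\nu\log N\le N$, a count statistic on a tree from Algorithm 1 has FPR at most $\alpha$ for every density and power tending to one.*

### 3.3. Considered Statistics

**Translations.** Fix $\varepsilon\in(0,1)$. Proposition 6 supplies integers $b,B$ and a function $f$ on $\mathbb R^b$ with the following properties. For a standard normal $V\in\mathbb R^b$, the variable $f(V)$ is uniform on $(0,1)$. Let $c(a)=E[V\mid\lceil Bf(V)\rceil=a]$, and let $c_0(a)$ be the centroid of the $a$-th of the $B$ equiprobable intervals of $N(0,1)$. Then

$$J_0=\frac1B\sum_ac(a)c(a)^\top\ \text{ has }\ \operatorname{tr}J_0^2\ge(1-\varepsilon)\kappa\log B,\qquad \lambda_0=\frac1B\sum_ac_0(a)^2\ge1-\varepsilon.\tag{4}$$

Take $H=\lfloor(1-\varepsilon)\log_BN\rfloor$. Split $x$ into blocks $x^{(1)},\dots,x^{(H-1)}$ of $b$ coordinates and a block $x^{(0)}$ of the remaining $d'$ coordinates. Run Algorithm 1 with $f_0(x)=|x^{(0)}|^2$ and $f_l(x)=f(x^{(l)})$. The statistic is

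$$\mathcal T=\sqrt{\frac{2d}{\nu}}\;Y_0+\sum_{l=1}^{H-1}|Y_l|^2,\qquad Y_0=\frac1{\sqrt\nu}\sum_{x\in W}c_0(a_0(x)),\quad Y_l=\frac1{\sqrt\nu}\sum_{x\in W}c(a_l(x)).\tag{5}$$

It does not depend on $\delta$.

**Covariance changes.** Take $B=2$ and $H=\lfloor\frac13\log_2N\rfloor$, and cut successively on the first $H$ coordinates. Code each left or right choice as $-1$ or $+1$. Let $\Psi(x)$ list the $n=\binom H2$ products of two distinct signs. The statistic is

$$\mathcal T=\frac1\nu\Big|\sum_{x\in W}\Psi(x)\Big|^2-n.\tag{6}$$

In both cases we reject when $\mathcal T>\tau$, where $\tau$ is the $(1-\alpha)$-quantile of $\mathcal T$ under the Dirichlet-multinomial law of the counts.

### 3.4. Computational Remarks

Apart from evaluating the functions $f_l$, building the tree costs $O(HN\log N)$, and locating a point takes $O(\log N)$ comparisons. The quantizer $f$ becomes larger as $\varepsilon\to0$. Plain median cuts ($b=1$, $B=2$, $f=\Phi$) are a simple substitute. For them, the proof of Theorem 2 gives (2) with $2/\pi$ in place of the summand $1$ and $(2/\pi)^2/\log2\approx0.585$ in place of $\kappa$.

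## 4. Theoretical Analysis

We first bound the number of useful bins, then analyze fixed partitions, and finally analyze the trees. The letter $C$ denotes constants that do not vary along the sequence.

### 4.1. The Number of Bins

The first argument uses completeness, as in the characterization of tolerance regions by Fraser & Guttman (1956). A bounded symmetric function whose mean under i.i.d. sampling is the same for all densities is almost everywhere constant (Bell et al., 1960).

**Proposition 1.** *For a strictly distribution-free rule, almost surely at most $N+1$ bins have positive probability.*

*Proof.* Fix the seed and an integer $n$. Let $\Pi(y)$ be the probability that $n$ fresh stationary points give the count vector $y$. It is the same for all densities. For $z\in(\mathbb R^d)^{N+n}$, let $F_y(z)$ be the fraction of ordered choices of $N$ training points from $z$ for which the other $n$ points give $y$.

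The function $F_y$ is symmetric with mean $\Pi(y)$, so it equals $\Pi(y)$ almost everywhere. There are countably many $y$, so a single $z$ satisfies all these equalities. Hence $\Pi$ has at most $(N+n)^N$ support points.

If the claim failed, some fixed set of $N+2$ bins would all have positive mass, with positive probability. Then $\Pi$ would charge all $\binom{n+N+1}{N+1}$ count vectors on these bins. This is impossible for large $n$. □

**Proposition 2.** *For an $\eta$-distribution-free rule and an integer $M\ge N$, the $M$ largest bins have total mass at least $1-2N/M$, except with probability at most $\eta+N^2/(2M)$.*

*Proof.* Choose $M$ dyadic cubes of side $2^{-r}$ in $[0,1]^d$, independently and uniformly. Let $\phi$ be the average of their uniform densities. Generate $TR$ from $\phi$ by first drawing $N$ cube indices. These are distinct except with probability at most $N^2/(2M)$.

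Condition on distinct indices. The training points are then i.i.d. uniform on $[0,1]^d$, so the law of the partition does not depend on $r$. The $M-N$ unused cubes are independent of the partition.

Call the fraction of a cube outside its largest intersection with a bin its impurity. For a fixed partition, the mean impurity of a uniform cube tends to zero as $r\to\infty$, by martingale convergence. By dominated convergence, this remains true for the random partition.

The $\phi$-mass outside the $M$ largest bins is at most $N/M$ plus the average impurity of the unused cubes. Averaged over $\phi$, it therefore exceeds $2N/M$ with probability at most $N^2/(2M)+o(1)$. The corresponding probability under $\phi_0$ is within $\eta$ of that under each $\phi$. Let $r\to\infty$. □

**Reduction to fixed partitions.** Given $(TR,\omega)$, a test is a function of the labels in a fixed partition. For a strict rule, we may assume that this partition has at most $N+1$ bins.

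For $\eta\to0$, put $\bar\phi=E\phi_1$ and suppose that $\nu\chi^2(\bar\phi\|\phi_0)=O(1)$. Take $M=\lceil N^2\log N\rceil$. Outside an event of vanishing probability, the union $S$ of all but the $M$ largest bins has $\nu P_{\phi_0}(S)\le2/\log N$. By Cauchy–Schwarz,

$$\nu P_{\bar\phi}(S)\le\nu P_{\phi_0}(S)+\big(\nu P_{\phi_0}(S)\cdot\nu\chi^2(\bar\phi\|\phi_0)\big)^{1/2}\to0.$$

Merge $S$ into one bin, and accept whenever a batch point falls there. This does not raise the FPR, and it lowers the power by $o(1)$. We may thus assume at most $M+1$ bins, where $\log(M+1)\sim2\log N$.

The next fact is classical (Tukey, 1947; Fraser, 1953).

**Proposition 3.** *For Algorithm 1, $p\sim\mathrm{Dirichlet}(L,\dots,L)$ under every density.*

*Proof.* Given the cuts above level $l$, its nodes contain independent i.i.d. samples from the corresponding restrictions of $\phi_0$. Under each restriction, $f_l$ has a continuous law. By the probability integral transform, the relative masses of the children are Dirichlet with all parameters $LB^{H-l-1}$, independently across nodes and of the earlier cuts. The aggregation property of the Dirichlet law completes the proof. □

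### 4.2. The Upper Bound for Translations

For $g\in L^2(\gamma)$, let $g^{(j)}$ be its Hermite component of degree $j$. Let

$$U_\rho g(v)=E\,g\big(\rho v+\sqrt{1-\rho^2}\,Z\big)=\sum_j\rho^jg^{(j)}(v),\qquad Z\sim\gamma.$$

Gaussian hypercontractivity states that $\|U_\rho g\|_2\le\|g\|_{1+\rho^2}$ (Bakry et al., 2014).

**Proposition 4.** *Let $V\sim\gamma$, and let $k=k(V)$ take at most $e^R$ values, $R\ge1$, with probabilities $q_k>0$. Let $g_k$ be the indicator of the $k$-th cell divided by $q_k$. Put $m_k=E[V\mid k]$ and $J=\sum_kq_km_km_k^\top$. Then:*

*(i) $J\preceq I$, $\ \operatorname{tr}J^2\le\kappa R$, and $E(v\cdot m_k)^4\le3|v|^4$ for all $v$.*

*(ii) $\Gamma_k=\sum_j(4R)^{-j}\|g_k^{(j)}\|_2^2$ satisfies $E\Gamma_k^2\le e$. In particular, $E|m_k|^4\le16eR^2$.*

*Proof.* The first and third claims of (i) follow from Jensen's inequality. The residual $V-m_k$ has covariance $I-J$, and Gaussians maximize differential entropy at a given covariance. Hence

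$$R\ge I(V;k)\ge-\tfrac12\log\det(I-J).$$

Each eigenvalue of $J$ satisfies $\lambda^2\le-\frac\kappa2\log(1-\lambda)$, which gives $\operatorname{tr}J^2\le\kappa R$.

Hypercontractivity with $\rho^2=1/(4R)$ gives $\Gamma_k\le q_k^{-1/(2R)}$. Thus $E\Gamma_k^2\le\sum_kq_k^{1-1/R}\le e$. Finally, $|m_k|^2=\|g_k^{(1)}\|_2^2\le4R\Gamma_k$. □

The optimization defining $\kappa$ also arises in the quantization of inner products (Ordentlich & Polyanskiy, 2024). The next proposition shows that it governs the entire likelihood ratio of the labels.

Let $P_0$ be the law of the labels without a change, and let $P_1$ be their law after a translation, averaged over $\theta$. Put $\beta_s(x)=\Phi(s+\Phi^{-1}(x))$, which is concave in $x$.

**Proposition 5.** *Suppose $R\to\infty$, $R=o(\nu^2)$ and $s(R)\to s<\infty$. Let $c=\beta_s'(\alpha)$. Uniformly over partitions with at most $e^R$ bins and over tests $\psi$,*

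$$E_{P_1}\psi-cE_{P_0}\psi\le\beta_s(\alpha)-c\alpha+o(1).$$

*Proof.* It suffices to treat an arbitrary sequence of partitions. The assumptions give

$$\nu d\sigma^4=O(1),\qquad\nu^2R\sigma^4=O(1),\qquad\nu\sigma^2\to0,\qquad R\sigma^2\to0.\tag{7}$$

Write the post-change points as $X_i=\theta+Z_i$, with labels $k_i$. Put $t=\sqrt{1+\sigma^2}$ and $V_i=X_i/t\sim\gamma$. Define $q_k,g_k,m_k,J$ as in Proposition 4, regarding the label as a function of $V_i$. Let $Q$ be the law of $\nu$ independent labels with probabilities $q_k$. We expand both $P_0$ and $P_1$ relative to $Q$.

*Step 1: linearizing the prediction of the next label.* For $0\le i<\nu$, define

$$x_i(k)=\frac{P_1(k_{i+1}=k\mid k_{1:i})}{q_k}-1,\qquad A_i=\sum_{l\le i}m_{k_l},\qquad u_i(k)=\sigma^2\,m_k\cdot A_i.$$

We claim that, uniformly in $i$,

$$E_{P_1}\sum_kq_k\big(x_i(k)-u_i(k)\big)^2=o(1/\nu).\tag{8}$$

Both functions vanish for $i=0$. For $i\ge1$, let $T_i\sim\gamma$ be the normalized sum of $X_1,\dots,X_i$. Given these points, $V_{i+1}\sim N(\rho T_i,(1-\rho^2)I)$ with $\rho^2\le\nu\sigma^4$. Therefore

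$$1+x_i(k)=E\big[U_\rho g_k(T_i)\mid k_{1:i}\big].$$

The term of degree one is $m_k\cdot\mu_i/t$, where $\mu_i=E[\theta\mid k_{1:i}]$. By Jensen's inequality and Proposition 4(ii), the higher degrees have squared norm at most $\sqrt e\,(4R\rho^2)^2=O(\nu^{-2})$ in the norm of (8). Since $J\preceq I$, it remains to show

$$E|\mu_i/t-\sigma^2A_i|^2=o(1/\nu).\tag{9}$$

The Gaussian vector $\theta-\sigma^2\sum_{l\le i}Z_l$ is uncorrelated with $X_1,\dots,X_i$, and hence independent of them. Put $\ell(\theta,k)=E[Z_1\mid\theta,k_1=k]$ and $e_l=\ell(\theta,k_l)/t-m_{k_l}$. Then

$$\mu_i/t-\sigma^2A_i=\sigma^2E\Big[\sum_{l\le i}e_l\ \Big|\ k_{1:i}\Big].$$

The $e_l$ are i.i.d. given $\theta$, so the left side of (9) is at most

$$\sigma^4\Big(\nu E|e_1|^2+\nu^2E\big|E[e_1\mid\theta]\big|^2\Big).\tag{10}$$

Let $r_k(\theta)=P(k_1=k\mid\theta)/q_k=U_{\sigma/t}g_k(\theta/\sigma)$. Once $4R\sigma^2\le1/2$, its Hermite expansion and Proposition 4(ii) give

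$$E\sum_kq_k(r_k-1)^2=O(R\sigma^2),$$

$$E\sum_kq_k\Big|\nabla r_k-\frac{m_k}t\Big|^2\le\sigma^{-2}\sum_kq_k\sum_{j\ge2}j\sigma^{2j}\|g_k^{(j)}\|_2^2=O(R^2\sigma^2)=o(R).\tag{11}$$

We have $E[e_1\mid\theta]=-\sum_kq_k(r_k-1)m_k$. As $J\preceq I$, its squared length is at most $\sum_kq_k(r_k-1)^2$. The second term in the parentheses of (10) is thus $O(\nu^2R\sigma^2)=o(\nu R)$.

For the first term, note that $\ell(\theta,k)=\nabla r_k/r_k$. By (11), $|\ell/t-m_k|^2/R\to0$ in probability when $\theta$ and $k$ are drawn independently. Their true joint law has density $r_k(\theta)$ relative to this product law, and that density tends to one in $L^1$. The convergence therefore also holds under the joint law.

For each $\theta$, apply Proposition 4(ii) to the label as a function of $Z_1$. This gives $E|\ell|^4\le16eR^2$, so $|e_1|^2/R$ is uniformly integrable and $E|e_1|^2=o(R)$. Hence (10) is $o(\sigma^4\nu R)=o(1/\nu)$, which proves (8).

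*Step 2: the likelihood ratios.* Abbreviate $x_i=x_i(k_{i+1})$ and $u_i=u_i(k_{i+1})$. Both are martingale differences under $Q$. The density of $P_1$ relative to $Q$ on the first $i$ labels is $\Lambda_i=\prod_{l<i}(1+x_l)$. By (8),

$$\sum_iE_Q\big[\Lambda_i(x_i-u_i)^2\big]\to0.$$

Proposition 4 gives

$$E_Qu_i^4\le3\sigma^8E_Q|A_i|^4\le C\sigma^8\nu^2R^2=O(\nu^{-2}).\tag{12}$$

In particular, $\sum_iE_Qu_i^2=O(1)$ and $\max_i|u_i|\to0$ in probability.

Fix $\epsilon\in(0,1)$. Let $n$ be the first index with $\Lambda_n<\epsilon$, or $\nu$ if there is none. Then $E_Q\sum_{i<n}(x_i-u_i)^2\to0$. Orthogonality of martingale differences and Taylor's formula give

$$\log\Lambda_n=\sum_{i<n}(u_i-u_i^2/2)+o_Q(1).$$

The sum has an $L^1$ bound independent of $\epsilon$. Hence $\limsup Q(n<\nu)\le C/\log(1/\epsilon)$. Letting $\epsilon\to0$, we obtain

$$\log\frac{dP_1}{dQ}=\sum_{i<\nu}(u_i-u_i^2/2)+o_Q(1).\tag{13}$$

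For $P_0$, put $w(k)=p_k/q_k-1$. Then $w(k)=E[G-1\mid k]$, where $G=t^de^{-\sigma^2|V|^2/2}$. For $j=0,\dots,4$,

$$EG^j=t^{jd}(1+j\sigma^2)^{-d/2}=1+j(j-1)d\sigma^4/4+o(1/\nu).$$

Jensen's inequality gives $E_Qw^2\le d\sigma^4/2+o(1/\nu)$ and $E_Qw^4\le E(G-1)^4=o(1/\nu)$. With $w_i=w(k_{i+1})$, it follows that

$$\log\frac{dP_0}{dQ}=\sum_{i<\nu}(w_i-w_i^2/2)+o_Q(1).\tag{14}$$

*Step 3: the limit.* Pass to a subsequence on which $\nu E_Qw^2\to a^2$ and $\nu^2\sigma^4\operatorname{tr}J^2/2\to b^2$. By Proposition 4(i), $a^2+b^2\le s^2$.

The conditional variance of $u_i$ is $\sigma^4A_i^\top JA_i$, with mean $i\sigma^4\operatorname{tr}J^2$. Moreover,

$$\operatorname{Var}_Q(A_i^\top JA_i)\le\nu E|m_k|^4+2\nu^2\operatorname{tr}J^4\le C(\nu R^2+\nu^2R).$$

The sum of the conditional variances therefore has standard deviation $O(\nu^{-1/2}+R^{-1/2})$, and it tends to $b^2$ in probability.

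The conditional covariance of $u_i$ and $w_i$ is $\sigma^2v\cdot A_i$, where $v=E_Q[w(k)m_k]$ and $|v|^2\le E_Qw^2=O(1/\nu)$. The sum of these covariances has $L^2$ norm $O(\nu\sigma^2)\to0$.

The fourth-moment bounds give Lyapunov's condition. They also give $\sum u_i^2\to b^2$ and $\sum w_i^2\to a^2$ in probability. By the martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1), (13) and (14) yield, under $Q$,

$$\Big(\frac{dP_0}{dQ},\frac{dP_1}{dQ}\Big)\Rightarrow\big(e^{a\zeta_1-a^2/2},\,e^{b\zeta_2-b^2/2}\big),$$

where $\zeta_1,\zeta_2$ are independent standard normals. Both limits have mean one, so the ratios are uniformly integrable.

Consequently, $\sup_\psi(E_{P_1}\psi-cE_{P_0}\psi)=E_Q(dP_1/dQ-c\,dP_0/dQ)_+$ converges to its value for two unit-covariance Gaussians at distance $\sqrt{a^2+b^2}\le s$. By the Neyman–Pearson lemma, this value is at most $\max_x(\beta_s(x)-cx)=\beta_s(\alpha)-c\alpha$. □

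*Proof of Theorem 1.* Here $\bar\phi=N(0,(1+\sigma^2)I)$, and $\chi^2(\bar\phi\|\gamma)=(1-\sigma^4)^{-d/2}-1=O(1/\nu)$. The reduction of Section 4.1 applies, with $R\sim\log N$ in case (i) and $R\sim2\log N$ in case (ii). Along any subsequence with $s(R)\to s$, apply Proposition 5 conditionally on $(TR,\omega)$ and average. The power is at most $\beta_s(\alpha)+c(\mathrm{FPR}-\alpha)+o(1)\le\Phi(s-z_\alpha)+o(1)$. □

### 4.3. Attaining the Bound

**Proposition 6.** *For each $\varepsilon\in(0,1)$, there exist $b,B,f$ such that $f(V)$ is uniform and (4) holds.*

*Proof.* Let $\lambda$ attain the maximum in (2), and fix a small $\epsilon>0$. For all large $b$, the Gaussian rate-distortion theorem (Cover & Thomas, 2006, Chapter 10) gives a quantizer of $V\in\mathbb R^b$ with mean squared error at most $b(1-\lambda+\epsilon)$ and at most

$$B_0=\big\lceil\exp\{b(\epsilon-\tfrac12\log(1-\lambda))\}\big\rceil$$

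cells. Assign them consecutive subintervals of $(0,1)$, with lengths equal to their probabilities. Let $f$ map each cell to its interval through the conditional distribution function of the first coordinate. Then $f(V)$ is uniform.

Take $B=bB_0$. Among the $B$ equal subintervals of $(0,1)$, those that straddle two or more cells have total length at most $1/b$. Estimate $V$ by zero on these and by the original codeword elsewhere. Since $|V|^2$ has mean $b$ and variance $2b$, the added error is at most $1+\sqrt2<3$.

Centroids do at least as well, so $\operatorname{tr}J_0\ge b(\lambda-\epsilon)-3$. Also $\operatorname{tr}J_0^2\ge(\operatorname{tr}J_0)^2/b$. Taking $\epsilon$ small and then $b$ large proves the first inequality in (4). The second holds because $\lambda_0\to1$ as $B\to\infty$. □

*Proof of Theorem 2.* Proposition 3 gives the FPR guarantee. Fix $\varepsilon$; constants may depend on it. We have $L\ge\lfloor N^\varepsilon\rfloor$, $LB^H\ge N/2$ and $d'\sim d$. Also, (7) holds with $R=\log N$.

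An increasing transformation makes $f_0$ uniform under $\gamma$ without changing the tree. The $f_l$ are then independent uniforms under $\gamma$. Let $Y_l^*$ and $\mathcal T^*$ be the quantities in (5) computed from the ideal digits $\lceil Bf_l(x)\rceil$.

*Step 1: the ideal statistic.* The blocks of $\theta$ are independent, so the $Y_l^*$ are independent. For $l\ge1$ they are identically distributed. Given $\theta^{(l)}=\vartheta$, the centroid $c$ of one observation has mean $J_0\vartheta+O(|\vartheta|^2)$. Its mean squared length is $\operatorname{tr}J_0$, plus a linear function of $\vartheta$, plus $O(|\vartheta|^2)$. Therefore

$$E|Y_l^*|^2=\operatorname{tr}J_0+\nu\sigma^2(\operatorname{tr}J_0^2+o(1)).$$

Since $\nu\sigma^2\to0$, the vector $Y_l^*$ converges in law to $N(0,J_0)$, with bounded moments of each order. So $\operatorname{Var}|Y_l^*|^2\to2\operatorname{tr}J_0^2$, and Lyapunov's theorem applies to $\sum_{l\ge1}|Y_l^*|^2$.

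Given $\theta$, the variable $|x^{(0)}|^2$ is noncentral chi-square, $\chi^2_{d'}(r)$, with $r=d\sigma^2(1+o_P(1))=o_P(\sqrt d)$. The derivative of $P(\chi^2_{d'}(r)>y)$ in $r$ is the density of $\chi^2_{d'+2}(r)$ at $y$. At $y=d'+z\sqrt{2d'}$, the local central limit theorem makes this density $(\Phi'(z)+o(1))/\sqrt{2d}$, uniformly for bounded $z$ and $r=o(\sqrt d)$.

Apply this at the $B-1$ ideal cuts and sum by parts. The mean of $c_0$ is $r(\lambda_0+o(1))/\sqrt{2d}$. Hence

$$Y_0^*-\lambda_0\sigma^2\sqrt{\nu d/2}\Rightarrow N(0,\lambda_0).$$

Put $\Delta=\lambda_0d+\nu(H-1)\operatorname{tr}J_0^2$. Combining the two independent parts gives

$$\frac{\mathcal T^*-(H-1)\operatorname{tr}J_0-\sigma^2\Delta}{\sqrt{2\Delta/\nu}}\Rightarrow N(0,1).\tag{15}$$

The same argument with $\sigma=0$ gives the null limit.

*Step 2: the effect of estimated cuts.* Condition on $\theta$. After the change, the $f_l$ are still independent. Let $G_l$ be their distribution functions, and let $\chi_l^2$ be their chi-square divergences from the uniform law. For $l\ge1$, we have $\chi_l^2\le e^{|\theta^{(l)}|^2}-1$. Averaging the shift over independent uniform directions $u,u'$ in $\mathbb R^{d'}$ gives

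$$\chi_0^2=Ee^{r\,u\cdot u'}-1\le e^{r^2/(2d')}-1.$$

By (7), outside a set of $\theta$ of vanishing probability,

$$\sum_l\chi_l^2\le C(\sigma^2\log N+d\sigma^4)\le C\sqrt{\log N}/\nu\to0.\tag{16}$$

By Cauchy–Schwarz,

$$|G_l(y)-G_l(y')-(y-y')|\le\chi_l|y-y'|^{1/2}.\tag{17}$$

The training blocks are independent, so the vectors of cuts at different nodes are independent. At level $l$, the $a$-th cut is a uniform order statistic with mean $a/B$ and variance at most $\min(1/L,\,2B^l/N)$.

Let $\pi_v$ be the post-change probability of a node $v$ at level $l$. These probabilities are independent of the cuts at that level. By (17), the expected sum of squared relative child masses at a node of level $i$ is at most $B^{-1}(1+C/L+C\chi_i^2)$. Multiplying over $i<l$ gives

$$E\sum_v\pi_v^2\le CB^{-l}.\tag{18}$$

Given $TR$, the difference $Y_l-Y_l^*$ is $\nu^{-1/2}$ times a sum of $\nu$ bounded i.i.d. terms. A term is nonzero only if the actual and ideal digits differ. By (17), this has expected probability at most $CL^{-1/4}$.

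Again by (17), the conditional mean of a term can be written as $\sum_v\pi_v(h_v+h_v')$. Here $h_v$ is linear in the deviations of the cuts at $v$ from their means, and $h_v'$ is the remainder. The $h_v$ are independent and centered, and

$$E|h_v|^2\le CB^l/N,\qquad E|h_v'|^2\le C\chi_l^2L^{-1/2}.$$

Use (18) for the first part and convexity for the second. This gives

$$E|Y_l-Y_l^*|^2\le C\big(L^{-1/4}+\nu/N+\nu\chi_l^2L^{-1/2}\big).$$

The sum over $l$ tends to zero, by (16) and $\nu\log N=o(N)$. Since $\sum_{l\ge1}|Y_l^*|^2=O_P(H)$, Cauchy–Schwarz gives

$$\mathcal T-\mathcal T^*=o_P\big(\sqrt{d/\nu}+\sqrt H\big)=o_P\big(\sqrt{\Delta/\nu}\big).$$

Thus (15) holds for $\mathcal T$, with and without a change. The standardized threshold tends to $z_\alpha$, and the power is $\Phi(\sigma^2\sqrt{\nu\Delta/2}-z_\alpha)+o(1)$. By (4),

$$\sigma^4\nu\Delta/2\ge(1-\varepsilon)^2s(\log N)^2-o(1).$$

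Let $\varepsilon\to0$ sufficiently slowly along the sequence. Theorem 1 gives the matching upper bound. □

### 4.4. General and Covariance Changes

We use two standard inequalities on the sphere of radius $\delta$ in $\mathbb R^D$ (Bakry et al., 2014):

$$\operatorname{Var}F\le\frac{2\delta^2}DE|\nabla F|^2,\qquad Ee^{F-EF}\le\exp\Big(\frac{\delta^2}D\|F\|_{\rm Lip}^2\Big).\tag{19}$$

The estimate (20) below adapts the bounds of Barnes et al. (2020) on quantized Fisher information.

*Proof of Theorem 3.* By Section 4.1, it suffices to show that $\chi^2(P_1\|P_0)\to0$ uniformly over partitions with at most $e^R$ bins, where $R=3\log N$. Here $P_1$ is the law of the labels averaged over $\xi$.

Put $p_k(\xi)=P_{\phi_\xi}(S_k)$ and $u_\xi(k)=p_k(\xi)/p_k-1$. Norms and inner products are in $L^2(p)$. With $\bar u=Eu_\xi$, we have $\|\bar u\|^2\le\chi^2(\bar\phi\|\phi_0)=o(1/\nu)$.

By Jensen's inequality, Cauchy–Schwarz and (3),

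$$\|\partial_eu_\xi\|^2\le\int(\partial_e\log\phi_\xi)^2\,\phi_\xi^2/\phi_0\le C.$$

So $\xi\mapsto u_\xi$ is $C$-Lipschitz on the sphere.

Hölder's inequality with $q=4R$ gives $|\nabla p_k(\xi)|\le CR^{j/2}p_k(\xi)^{1-1/(4R)}$. Therefore

$$\sum_k\frac{|\nabla p_k(\xi)|^2}{p_k}\le CR^j\Big(\sum_k\frac{p_k(\xi)^3}{p_k^2}\Big)^{1/2}\Big(\sum_kp_k(\xi)^{1-1/R}\Big)^{1/2}\le CR^j.\tag{20}$$

The first inequality in (19) now yields $E\|u_\xi\|^2\le\|\bar u\|^2+C\delta^2R^j/D$.

Let $\xi'$ be an independent copy of $\xi$. Applying the second inequality in $\xi'$, with $a=C\nu^2\delta^2/D$, gives

$$1+\chi^2(P_1\|P_0)=E\big(1+\langle u_\xi,u_{\xi'}\rangle\big)^\nu\le Ee^{\nu\langle u_\xi,\bar u\rangle+a\|u_\xi\|^2}\le\Big(Ee^{2\nu\langle u_\xi,\bar u\rangle}\;Ee^{2a\|u_\xi\|^2}\Big)^{1/2}.$$

The first expectation on the right is at most $\exp\{(2\nu+4a)\|\bar u\|^2\}$. It tends to one because $a=o(\nu)$.

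For the second, use

$$\|u_\xi\|^2\le2E\|u_\xi\|^2+2\big(\|u_\xi\|-E\|u_\xi\|\big)^2.$$

The hypotheses give $aE\|u_\xi\|^2\to0$. By (19), the centered norm is sub-Gaussian with variance parameter $C\delta^2/D$, and $a\delta^2/D\to0$. This expectation also tends to one. □

*Proof of Theorem 4(i).* We apply Theorem 3 with $\xi=A$ and $D=d(d+1)/2-1$. Each directional score is a centered quadratic polynomial of a Gaussian vector, with bounded variance. Hypercontractivity gives the first part of (3) with $j=2$. If $\lambda_i$ are the eigenvalues of $A$, then

$$\int\phi_A^3/\gamma^2=\prod_i(1+\lambda_i)^{-1}(1-2\lambda_i)^{-1/2}\le e^{C\delta^2}.$$

It remains to bound $\chi^2(\bar\phi\|\gamma)$. For an independent copy $A'$, it equals $Ee^X-1$, where

$$X=-\tfrac12\log\det(I-AA')=\sum_{i\ge1}\frac{\operatorname{tr}[(AA')^i]}{2i}.$$

Since $|X|\le1$, we have $e^X-1\le X+X^2$. The odd terms of the series have mean zero by symmetry. Isotropy of $A'$ gives

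$$E(\operatorname{tr}AA')^2=\frac{\delta^4}D,\qquad E\operatorname{tr}[(AA')^2]=\frac{\delta^4}D\Big(\frac12-\frac1d\Big),\qquad E\|AA'\|_F^4\le\frac{3\delta^8}{d^2}.$$

The middle formula uses the trace of the map $M\mapsto AMA$, compressed to symmetric traceless matrices. The last holds because $\|AA'\|_F^2$ is a nonnegative quadratic form in $A'$ with mean $\delta^4/d$.

Finally, $|\operatorname{tr}[(AA')^i]|\le\|AA'\|_F^i$ for $i\ge2$. Hence $\chi^2(\bar\phi\|\gamma)\le C\delta^4/d^2=o(1/\nu)$, and Theorem 3 applies. □

*Proof of Theorem 4(ii).* Use (6), with $K=2^H\le N^{1/3}$. Proposition 3 gives the FPR guarantee. Together with Chebyshev's inequality, it also gives $\max_kp_k\le2/K$, except with probability at most $K/L\to0$.

For uniform signs, Bonami's inequality states that $EF^4\le81(EF^2)^2$ when $F$ has degree two (O'Donnell, 2014). On the event above, it follows that $E_\gamma(e\cdot\Psi)^4\le162$ for all unit vectors $e$. Since $\int\phi_A^2/\gamma\le C$, Cauchy–Schwarz gives $E\Psi\Psi^\top\preceq CI$, before and after the change.

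Condition on $(TR,A)$ and let $\mu=E\Psi$. The variance formula for U-statistics gives

$$E\mathcal T=(\nu-1)|\mu|^2,\qquad\operatorname{Var}\mathcal T\le C(n+\nu|\mu|^2).\tag{21}$$

Write $\mu_0$ for $\mu$ without a change. By Proposition 3, each coordinate of $\mu_0$ has mean zero and variance $1/(KL+1)\le2/N$. Thus $\nu|\mu_0|^2=O_P(n\nu/N)=O_P(\sqrt n)$, and (21) gives $\tau=O(\sqrt n)$.

After the change, $\mu-\mu_0=\int\Psi(\phi_A-\gamma)$. Let $\Psi^*$ use the true signs of the coordinates. The $(a,b)$ entry of $\int\Psi^*(\phi_A-\gamma)$ is $2/\pi$ times the arcsine of the correlation between those coordinates. Its absolute value is at least $|A_{ab}|/2$. Because $A$ is uniform on a sphere and $n\to\infty$,

$$\sum_{a<b\le H}A_{ab}^2=(1+o_P(1))\frac{n\delta^2}{2D}.$$

The difference $\Psi-\Psi^*$ depends only on the first $H$ coordinates. If $A_H$ is the leading $H\times H$ block of $A$, their law has chi-square divergence at most $C\|A_H\|_F^2=O_P(n\delta^2/D)$ from the standard Gaussian. The variance bound for the cuts gives $P_\gamma(\Psi\ne\Psi^*)=O_P(HL^{-1/2})$. By Cauchy–Schwarz,

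$$\Big|\int(\Psi-\Psi^*)(\phi_A-\gamma)\Big|^2=O_P\big(nHL^{-1/2}\big)\frac{n\delta^2}D=o_P\Big(\frac{n\delta^2}D\Big).$$

Since $\nu\delta^2\sqrt n/D\to\infty$, we conclude that $\nu|\mu|^2/\sqrt n\to\infty$ in probability. By (21) and Chebyshev's inequality, $P(\mathcal T>\tau)\to1$. □

## 5. Conclusions

Requiring the bin probabilities to be distribution-free limits each monitored point to about $\log N$ nats of information, or twice that under the weaker definition. In high dimension, this requirement costs far more power than FPR control alone. Under the stated growth conditions, we have determined the cost exactly for strict rules against Gaussian translations, and up to constants for trace-preserving covariance changes. Balanced trees attain both limits.

The upper bounds on power cover every use of the label sequence, including sequential statistics. They do not cover partitions that are rebuilt from the monitored data. Three questions remain open: whether averaging over a seed can realize the gain from $\log N$ to $2\log N$ allowed by Theorem 1, what the sharp constant is for covariance changes, and what the exact envelope is when $\nu$ is comparable to $N$.
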